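# Distributed TD(0) with Coupled Agents: One-Shot Averaging at the Rate $1/(NT)^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-shot averaging for TD(0) with linear function approximation: $N$ agents each take $T$ steps without communicating and then average their iterates. Liu and Olshevsky (2021) analyzed identical sample streams, which give a mean squared error of order $1/T$, and independent streams, which give $1/(NT)$. We ask which joint distribution of the streams is best, given that each agent must still receive exactly i.i.d. samples and run the same algorithm.

For samples drawn by inverse transform, we construct a joint distribution under which the error is $\tilde O(1/(NT)^2+1/T^4)$ for every $N\ge2$. It does not depend on the Markov Decision Process and needs no additional communication. Thus two agents already improve the rate from $1/T$ to $\tilde O(1/T^2)$. For any other sampler or local algorithm, the error is at most four times that of independent agents. We prove that the dependence on $N$ and $T$ is optimal up to logarithms, and that correlating the agents only within each time step cannot beat $1/(N^2T)$.

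## 1 Introduction

Reinforcement learning is often parallelized by giving a copy of a simulator to each of several agents. For policy evaluation by temporal difference (TD) learning, the cheapest way to combine their work is one-shot averaging, in which the agents run separately and average once.

Liu and Olshevsky (2021) analyzed this method in two models. In their global state model, all agents observe the same transitions, and the average converges at the rate of a single agent. In their local state model, the agents observe independent transitions, and the leading error term is divided by $N$. When the agents have the same reward function, no single agent can tell these models apart. They differ only in how the streams are *coupled*.

This suggests a question that, to our knowledge, has not been asked. Passing from identical to independent streams gains a factor of $N$. How much does the best coupling gain?

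### 1.1 Related Literature

**Analysis of centralized and distributed TD methods:** Bhandari et al. (2018) proved an $O(1/T)$ bound for TD(0); see Kobeissi and Berthier (2026) for a recent refinement. Under Markov sampling, a linear speedup was obtained by Khodadadian et al. (2022) with periodic averaging and by Tian et al. (2024) with one-shot averaging. These speedup results assume independent agents. For independent data the order $1/(NT)$ cannot be improved, even by pooling the samples (Li et al., 2021).

**Correlated sampling:** Negatively correlating parallel simulations is a classical idea. Examples are antithetic variates (Hammersley and Morton, 1956), Latin hypercube sampling (McKay et al., 1979), and their use for parallel Markov chains (Craiu and Meng, 2005). The closest method to ours is array-RQMC (L'Ecuyer et al., 2008). It preserves the law of each chain, but sorts the chains by their states at every step, which here would require communication.

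Stochastic approximation can also be driven by low-discrepancy points (Laruelle and Pagès, 2012), and $n^{-2}$ is the familiar squared error of one-dimensional quasi-Monte Carlo with $n$ points. An agent using such points no longer receives i.i.d. samples.

**Tools we borrow:** We use the Gram–Schmidt walk (Bansal et al., 2018; Harshaw et al., 2024) and, for two agents, the strong approximation of Komlós et al. (1975). Repeated halving with balanced dyadic counts comes from discrepancy theory; see Bansal and Jiang (2025). Computing a variance one dyadic level at a time follows Owen (1997).

### 1.2 Our Contribution

We determine the best rate that a coupling can give to one-shot averaging, up to logarithms. For $2\le N\le T$ it is $1/(NT)^2$, the square of the rate for independent agents. Each agent's iterates have exactly the same distribution as in ordinary TD(0), so the entire improvement comes from cancellation in the final average. We also show that this rate requires correlating samples taken by different agents at *different* times.

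## 2 Preliminaries

We first fix notation and then describe the model and the coupling. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{Var}(Y)=E\|Y-EY\|^2$.

### 2.1 Markov Decision Processes

Consider a finite Markov Decision Process (MDP) $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$, with rewards $r(s,a,s')$ and discount factor $\gamma\in(0,1)$, and a fixed policy $\mu$.

**Assumption 1.** The Markov chain induced by $\mu$ is irreducible and aperiodic.

Let $\pi$ be its stationary distribution. A *transition* is a triple $(s,a,s')$ drawn with probability $\pi_s\,\mu(a|s)\,\mathcal P(s'|s,a)$.

### 2.2 Temporal Difference Learning

The value function is approximated by $V_\theta(s)=\phi(s)^\top\theta$, where $\theta\in\mathbb R^K$.

**Assumption 2.** We have $\|\phi(s)\|\le1$ for all $s$, and $\sum_s\pi_s\phi(s)\phi(s)^\top\succeq\omega I$ for some $\omega>0$.

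The temporal difference error of a transition is
$$\delta(\theta;s,a,s')=r(s,a,s')-(\phi(s)-\gamma\phi(s'))^\top\theta .$$
The limit $\theta^*$ of TD(0) is the unique solution of $E[\delta(\theta;s,a,s')\phi(s)]=0$ (Tsitsiklis and Van Roy, 1997). Let $\Delta$ be the largest value of $|\delta(\theta^*;s,a,s')|$. We use the step-sizes of Theorem 2(c) of Liu and Olshevsky (2021):
$$\alpha_t=\frac{\alpha}{t+\tau},\qquad \alpha=\frac{2}{(1-\gamma)\omega},\qquad \tau=\frac{16}{(1-\gamma)^2\omega}.\tag{1}$$

### 2.3 The Coupled State Model

A *sampler* is a map $G$ on $[0,1)$ that turns a uniform random number into a transition. It *has $m$ pieces* if $[0,1)$ can be partitioned into at most $m$ intervals on each of which $G$ is constant. The inverse transform method, with the transitions listed in any order, has one piece for each transition of positive probability.

A *coupling* is a distribution of an array $\{U_v(t):v\in[N],\,t\ge0\}$ in which each row $U_v(0),U_v(1),\dots$ is i.i.d. uniform on $[0,1)$. Independent rows give the local state model. Equal rows give the global state model with a common reward.

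> **Algorithm 1: TD(0) with Coupled States**
>
> 1. Each agent $v$ starts from a deterministic vector $\theta_v(0)$.
> 2. For $t=0,\dots,T-1$, agent $v$ obtains $(s,a,s')=G(U_v(t))$ and sets
> $$\theta_v(t+1)=\theta_v(t)+\alpha_t\,\delta(\theta_v(t);s,a,s')\,\phi(s).$$
> 3. Return $\bar\theta(T)=\frac1N\sum_v\theta_v(T)$.

We write $\hat R_0=\max_v\|\theta_v(0)-\theta^*\|^2$.

### 2.4 The Coupling

We describe the construction for $N\ge3$. The case $N=2$ is treated in Appendix B.4.

Call $[k/N,(k+1)/N)$ *stratum* $k$, for $0\le k<N$. The first stage assigns a stratum $k_v(t)$ to each sample $(v,t)$, so that each stratum is used once at each time. The second stage places the samples within their strata.

The first stage uses the following result. It is the covariance bound of Harshaw et al. (2024) for the Gram–Schmidt walk design with parameter $1/2$.

**Fact 1.** Given vectors $x_1,\dots,x_n$ of norm at most $\rho$, one can sample in polynomial time a vector $z\in\{-1,1\}^n$ with
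$$Ez=0,\qquad \operatorname{Cov}(z)\preceq2I,\qquad \operatorname{Cov}\Big(\sum_iz_ix_i\Big)\preceq2\rho^2I .$$

The vectors to be balanced summarize each agent's earlier strata. Let $J=\lfloor\log_2N\rfloor+1$. A *dyadic block* is a subset of $\{0,\dots,N-1\}$ of the form $\{i2^j,\dots,(i+1)2^j-1\}$. Let $\chi(k)$ be the 0–1 vector indicating which dyadic blocks contain $k$, so that $\|\chi(k)\|^2\le J$. Define the stacked vector
$$\Psi_v(t)=\Big(\sum_{l=i}^{t-1}\chi(k_v(l))\Big)_{i=0,\dots,t-1},\qquad \Psi_v(0)=0 .$$
Finally, the *cells of level $j$* are the intervals obtained by cutting every stratum into $2^j$ equal parts.

> **Algorithm 2: Generating the Array**
>
> **Stage 1.** For $t=0,1,\dots$, assign the strata $k_v(t)$ by calling Split$([N],\{0,\dots,N-1\})$. The procedure Split$(\mathcal G,I)$ takes $n$ agents and $n$ consecutive strata.
>
> - If $n=1$, give the agent the stratum.
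> - If $n>1$ is odd, give the last stratum to a uniformly chosen agent, and call Split on what remains.
> - If $n$ is even, list the agents in order as $v_1,w_1,\dots,v_{n/2},w_{n/2}$. Apply Fact 1 to $x_i=\Psi_{v_i}(t)-\Psi_{w_i}(t)$. If $z_i=1$, send $v_i$ to the lower half of $I$ and $w_i$ to the upper half; otherwise do the reverse. Call Split on both halves.
>
> **Stage 2.** For $j=0,1,\dots$ and each cell of level $j$, start with an empty queue and process the samples in the cell in order of time.
>
> - If the queue contains a sample of a *different* agent, remove the oldest such sample and pair it with the current one. Send the current sample to the half of the cell that its partner did not take.
> - Otherwise, send the current sample to a half chosen by a fair coin, and add it to the queue.
>
> **Output.** $U_v(t)$ is the limit of the nested cells of sample $(v,t)$.

Every random choice uses fresh randomness. Entries up to time $t$ do not depend on later entries, so $T$ need not be known in advance.

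### 2.5 Why Two Stages?

An agent's error consists of a term of size $T^{-1/2}$ that is linear in its noise, a quadratic term of size $T^{-1}$, and smaller terms. We want the *sum* of the $N$ errors to have size $\tilde O(1/T)$.

Stratification cancels the linear terms except in the strata where $G$ jumps. Stage 2 nearly cancels what is left, by pairing samples that are close in time. It never pairs two samples of the same agent, which is why the rows stay i.i.d.

The quadratic terms multiply an agent's new noise by its current error. That error is unknown when the array is generated. However, for every MDP it is close to a linear function of $\Psi_v(t)$, and Stage 1 balances all such functions at once.

## 3 Convergence Analyses of Our Method

### 3.1 Distributed TD(0) with Coupled States

Our first result bounds the error under this coupling.

**Theorem 1.** *For every $N\ge2$ there is a coupling, depending only on $N$, such that the following hold for all $T\ge1$.*

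*(a) If $F_v$ is any square-integrable vector-valued function of $U_v(0),\dots,U_v(T-1)$, then*
$$\operatorname{Var}\Big(\sum_vF_v\Big)\le4\sum_v\operatorname{Var}(F_v).$$

*(b) Suppose Assumptions 1–2 hold, the sampler has $m$ pieces, and the step-sizes are given by (1). Then*
$$E\|\bar\theta(T)-\theta^*\|^2\le C\left(\frac{m^2\log^4(NT)}{N^2T^2}+\frac1{T^4}\right),$$
*where $C$ is bounded by a fixed polynomial in $\tau$, $\Delta$ and $\hat R_0$.*

*(c) For $N\ge3$, the bound in (b) also holds with $m^2\log^4(NT)$ replaced by $m\log^2(NT)+N$.*

The proof is in Appendix B.

Part (a) says that the coupling can do little harm. A coupling does not change the mean of an average. Hence, for any sampler and any local algorithm, the expected squared error of one-shot averaging is at most four times its value for independent agents. This holds in the Euclidean norm and in any quadratic seminorm, including the $D$-norm and Dirichlet seminorm used by Liu and Olshevsky.

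Part (b) is the main result. For a fixed MDP, one agent generally needs order $1/\epsilon$ steps to reach mean squared error $\epsilon$, and independent agents need order $1/(N\epsilon)$ steps each. Coupled agents need
$$\tilde O\left(\frac1{N\sqrt\epsilon}+\frac1{\epsilon^{1/4}}\right)$$
steps each. Part (c) is the better bound when $m$ is large.

**Message complexity:** The agents compute one average, as before. The array contains no information about the MDP. It can be generated offline, to any finite precision in polynomial time when $N\ge3$, and each agent stores only its own row. We do assume that an agent can supply the random input of its simulator.

**Comparison to earlier work:** For the same updates and step-sizes, Theorem 2(c) of Liu and Olshevsky (2021) gives $O(1/(NT)+1/T^2)$. Tian et al. (2024) obtain this rate, up to logarithms, under Markov sampling. Neither bound involves $m$; we show next that a faster rate must. Statistical lower bounds of order $1/(NT)$ do not apply here, because the pooled samples are dependent.

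### 3.2 Lower Bounds

Our lower bounds use the following *coin problems*. There is one state, with $\phi=1$ and $\omega=1$. There are two actions, with rewards $1$ and $0$, and the policy chooses the first with probability $x\in[1/4,3/4]$. Thus $\theta^*=x/(1-\gamma)$. All agents start at zero. On these problems the constant in Theorem 1 is bounded in terms of $\gamma$ alone.

Call a coupling *stepwise* if each $U_v(t)$ is uniform conditionally on the entries of *all* agents before time $t$.

**Theorem 2.** *Let the step-sizes be given by (1). There is $c>0$, depending only on $\gamma$, such that the following hold for all $N,T\ge1$.*

*(a) For every coupling and every $m\ge2$, there is a coin problem and a sampler with $m$ pieces for which*
$$E|\bar\theta(T)-\theta^*|^2\ge c\left(\frac{\min\{m,NT\}}{N^2T^2}+\frac1{T^4}\right).$$
*The first term remains a lower bound if $\bar\theta(T)$ is replaced by any estimator computed from the array and the $NT$ observed transitions and rewards.*

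*(b) There is a coin problem and a sampler with two pieces for which every stepwise coupling satisfies*
$$E|\bar\theta(T)-\theta^*|^2\ge\frac{c}{N^2T}.$$

The proof is in Appendix C.

By part (a), Theorem 1(b) is optimal in $N$ and $T$ up to logarithms. For $2\le N\le T$, even sending all the data to a server would gain only logarithmic factors for fixed $m$. Part (a) also shows that some restriction on the sampler is necessary: when $m\ge NT$, no coupling beats the linear speedup.

Part (b) covers antithetic variates, Latin hypercube sampling and array-RQMC applied at each step. These methods may improve the dependence on $N$, but they cannot improve the rate $1/T$.

## 4 Conclusion

The linear speedup is not the limit of one-shot averaging. With the algorithm, the communication and the law of each agent's data unchanged, a suitable coupling squares the rate for $2\le N\le T$, and this is optimal up to logarithms. We have not determined the exact logarithmic factors or the exact dependence on $m$. Our results concern i.i.d. sampling, and the best coupling of Markov trajectories remains open.

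## References

- Bansal, N., Dadush, D., Garg, S., and Lovett, S. (2018). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*.
- Bansal, N. and Jiang, H. (2025). Quasi-Monte Carlo beyond Hardy–Krause. *SODA*.
- Bhandari, J., Russo, D., and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Craiu, R. V. and Meng, X.-L. (2005). Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Annals of Statistics*, 33.
- Hammersley, J. M. and Morton, K. W. (1956). A new Monte Carlo technique: antithetic variates. *Proc. Cambridge Philos. Soc.*, 52.
- Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.*, 119.
- Khodadadian, S., Sharma, P., Joshi, G., and Maguluri, S. T. (2022). Federated reinforcement learning: linear speedup under Markovian sampling. *ICML*.
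- Kobeissi, Z. and Berthier, É. (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
- Komlós, J., Major, P., and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32.
- Laruelle, S. and Pagès, G. (2012). Stochastic approximation with averaging innovation applied to finance. *Monte Carlo Methods Appl.*, 18.
- L'Ecuyer, P., Lécot, C., and Tuffin, B. (2008). A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56.
- Li, T., Lan, G., and Pananjady, A. (2021). Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.
- Liu, R. and Olshevsky, A. (2021). Distributed TD(0) with almost no communication. arXiv:2104.07855.
- McKay, M. D., Beckman, R. J., and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21.
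- Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.*, 34.
- Tian, H., Paschalidis, I. Ch., and Olshevsky, A. (2024). One-shot averaging for distributed TD(λ) under Markov sampling. arXiv:2403.08896.
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42.

# Supplementary Information

Throughout, $X\lesssim Y$ means $X\le CY$, where $C$ is bounded by a fixed polynomial in $\tau$, $\Delta$ and $\hat R_0$. We put $L=\log(NT)$. Since $\omega\le1$, we have $\tau\ge16$, $\alpha\ge2$ and $\alpha_t\le\alpha/\tau\le1/8$.

## A Notations and Preliminary Results

For $(s,a,s')=G(u)$, define
$$A(u)=\phi(s)(\phi(s)-\gamma\phi(s'))^\top,\qquad \xi(u)=\delta(\theta^*;s,a,s')\phi(s).$$
Let $A=\int_0^1A(u)\,du$ and $B(u)=A(u)-A$. The functions $\xi$ and $B$ have mean zero, with $\|\xi(u)\|\le\Delta$ and $\|B(u)\|\le4$. Put
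$$\Gamma(i,t)=\prod_{l=i}^{t-1}(I-\alpha_lA),\qquad W_{i,t}=\alpha_i\Gamma(i+1,t)\quad(0\le i<t),\qquad W_{-1,t}=0 .$$
Unrolling the TD update, the error $e_v(t)=\theta_v(t)-\theta^*$ satisfies
$$e_v(t)=\Gamma(0,t)e_v(0)+\sum_{i<t}W_{i,t}\,\xi(U_v(i))-\sum_{i<t}W_{i,t}\,B(U_v(i))\,e_v(i).\tag{2}$$

Under any coupling, each agent runs ordinary TD(0) on i.i.d. samples. Theorem 2(c) of Bhandari et al. (2018), which is also Theorem 1(c) of Liu and Olshevsky (2021) with one agent, therefore gives
$$E\|e_v(t)\|^2\le\frac{\max\{2\alpha^2\Delta^2,\tau\hat R_0\}}{t+\tau}\lesssim\frac1{t+1}.\tag{3}$$

Our first lemma says that the weights are small and vary slowly.

**Lemma 1.** *For $0\le i<t$,*
$$\|\Gamma(0,t)\|\lesssim\frac1{t^2},\qquad\|W_{i,t}\|\lesssim\frac{i+1}{t^2},\qquad\|W_{i,t}-W_{i-1,t}\|\lesssim\frac1{t^2}.$$
*Consequently, square-integrable martingale differences $Y_i$ satisfy*
$$E\Big\|\sum_{i<t}W_{i,t}Y_i\Big\|^2\lesssim\frac1{t^4}\sum_{i<t}(i+1)^2E\|Y_i\|^2.\tag{4}$$

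*Proof.* Fix $y\in\mathbb R^K$ and let $V=\phi(s)^\top y$ and $V'=\phi(s')^\top y$. Stationarity gives $EV^2=EV'^2$. With $\lambda=(1-\gamma)\omega$, it follows that
$$y^\top Ay=EV^2-\gamma E[VV']\ge\lambda\|y\|^2,\qquad\|Ay\|^2\le E(V-\gamma V')^2\le2y^\top Ay .$$
Hence $\|I-\alpha_lA\|^2\le1-2\lambda\alpha_l(1-\alpha_l)$, and so
$$\|I-\alpha_lA\|\le\exp\left(-\frac2{l+\tau}+\frac{2\alpha}{(l+\tau)^2}\right).$$
Since $\sum_{l\ge0}2\alpha/(l+\tau)^2\le2\alpha/(\tau-1)\le1/2$, we obtain
$$\|\Gamma(i,t)\|\le2\left(\frac{i+\tau}{t+\tau}\right)^2.$$
This gives the first two bounds, and the third for $i=0$. For $i\ge1$, the third follows from the identity
$$W_{i,t}-W_{i-1,t}=\alpha_i\alpha_{i-1}(A-I/\alpha)\,\Gamma(i+1,t).$$
Finally, (4) follows from the orthogonality of martingale differences. ∎

## B Proof of Theorem 1

Fix $T$. In Sections B.1–B.3, $N\ge3$ and the array is generated by Algorithm 2. We consider only samples with $t<T$. A sample whose partner arrives at time $T$ or later is regarded as unpaired.

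### B.1 The Distribution of the Rows

We reveal the random choices one at a time. First come the calls of Split, in order of time, with each call preceding the calls it makes. Then come the coins of Stage 2, level by level. The pairs at a given level are determined before any coin of that level is revealed, and the coin of a pair moves both of its members.

At any point of this process, each sample has been confined to an interval, initially $[0,1)$. The *box* of agent $v$ is the product of its $T$ intervals.

**Lemma 2.** *Conditionally on the choices revealed so far, $(U_v(t))_{t<T}$ is uniform on the box of agent $v$. In particular, Algorithm 2 defines a coupling.*

*Proof.* Each choice affects at most one sample of agent $v$. It cuts that sample's interval in two and selects each part with conditional probability proportional to its length. For an even call of Split, this holds because $Ez=0$; in the other cases it is immediate.

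So for a continuous function $f$ on $[0,1]^T$, the average of $f$ over the current box is a bounded martingale. The boxes shrink to the point $(U_v(t))_{t<T}$, so the martingale converges to the value of $f$ there. The conditional expectation of that value is therefore the current average. As $f$ is arbitrary, the lemma follows. ∎

**Proof of part (a):** By Lemma 2, the conditional expectation of $F_v$ is its average over the box of agent $v$. Consider one choice, which cuts an interval into parts $I_0$ and $I_1$ of relative lengths $p$ and $1-p$. If agent $v$ is involved, its conditional expectation changes by
$$X_v=\big(\mathbf 1\{v\text{ is sent to }I_0\}-p\big)\,d_v,\tag{5}$$
where $d_v$ is the difference between the averages of $F_v$ over the two possible new boxes. For all other agents, $X_v=0$.

Condition on the earlier choices. Then $d_v$ is fixed and $E\|X_v\|^2=p(1-p)\|d_v\|^2$. We claim that
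$$E\Big\|\sum_vX_v\Big\|^2\le4\sum_vE\|X_v\|^2.\tag{6}$$

- A coin of Stage 2 involves at most two agents, so (6) holds with constant $2$.
- In an odd call of size $n\ge3$, we have $p=1/n$ and $\sum_vX_v=d_{v^*}-\frac1n\sum_vd_v$, where $v^*$ is the chosen agent. Its second moment is at most $\frac1n\sum_v\|d_v\|^2=\frac n{n-1}\sum_vE\|X_v\|^2$.
- In an even call, $\sum_vX_v=\frac12\sum_iz_i(d_{v_i}-d_{w_i})$. Since $\operatorname{Cov}(z)\preceq2I$, its second moment is at most $\frac12\sum_i\|d_{v_i}-d_{w_i}\|^2\le\sum_v\|d_v\|^2=4\sum_vE\|X_v\|^2$.

The conditional expectations of $F_v$ converge to $F_v$ in mean square, and martingale increments are orthogonal. Taking expectations in (6) and summing over all choices proves part (a). ∎

### B.2 The Linear Term

We first show that the queues of Stage 2 are short. This is where we use $N\ge3$. For a cell $I$, let $Q_I$ be the largest length of its queue before time $T$.

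**Lemma 3.** *If $I$ has level $j$, then $EQ_I\le\min\{3\log_2(1+NT^2),\,T2^{-j}\}$.*

*Proof.* The second bound is the expected number of samples in $I$.

For the first, observe that all samples waiting in a queue belong to one agent, and that this agent can change only after the queue empties. Suppose that after time $t$ the queue is nonempty and belongs to $v$. Let $t_0$ be the time at which it last became nonempty, and let $n_w$ be the number of samples of agent $w$ that fall in $I$ during $[t_0,t]$. The queue length is
$$n_v-\sum_{w\ne v}n_w\le n_v-n_{v'}-n_{v''},$$
where $v',v''$ are two other agents, fixed in advance for each $v$.

Now fix $v,t_0,t$. By Lemma 2, each $n_w$ is binomial with $h=t-t_0+1$ trials and success probability $p=|I|$. These counts are dependent, but Hölder's inequality gives
$$E\,2^{(n_v-n_{v'}-n_{v''})/3}\le\big[(1+p)(1-p/2)^2\big]^{h/3}\le1 .$$
There are at most $NT^2$ triples $(v,t_0,t)$, so $E\,2^{Q_I/3}\le1+NT^2$. Jensen's inequality completes the proof. ∎

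**Lemma 4.** *The sum $\Lambda=\sum_v\sum_{t<T}W_{t,T}\,\xi(U_v(t))$ satisfies $E\|\Lambda\|^2\lesssim mL^2/T^2$.*

*Proof.* Each stratum is used once at each time, and $\int\xi=0$. By Lemma 2, the conditional expectation of $\Lambda$ after Stage 1 is therefore zero. It remains to add up the squared increments in Stage 2.

For a cell $I$, let $h_I$ be half the difference between the averages of $\xi$ on the two halves of $I$. Then $\|h_I\|\le\Delta$, and at most $m$ cells of each level have $h_I\ne0$. The coin of a pair with times $t<t'$ contributes the increment $\pm(W_{t,T}-W_{t',T})h_I$. The coin of an unpaired sample contributes $\pm W_{t,T}h_I$. By Lemma 1,
$$\|W_{t,T}-W_{t',T}\|^2\lesssim\frac{(t'-t)^2}{T^4}\le\frac{t'-t}{T^3},\qquad\|W_{t,T}\|^2\lesssim\frac1{T^2}.$$
The sum of $t'-t$ over the pairs in $I$ is at most the total time spent in its queue, and hence at most $TQ_I$. At most $Q_I$ samples in $I$ are unpaired. So the squared increments from $I$ sum to $\lesssim Q_I/T^2$. Lemma 3 now gives
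$$E\|\Lambda\|^2\lesssim\frac m{T^2}\sum_{j\ge0}\min\{L,T2^{-j}\}\lesssim\frac{mL^2}{T^2}.\qquad∎$$

### B.3 The Quadratic Term and the Remainder

Let $\bar\xi(k)$ and $\bar B(k)$ be the averages of $\xi$ and $B$ over stratum $k$. Since $G$ has at most $m-1$ jumps, $\{0,\dots,N-1\}$ splits into at most $2m$ runs of consecutive integers on which both averages are constant. Define
$$\ell_v(t)=\sum_{i<t}W_{i,t}\,\bar\xi(k_v(i)),\qquad Z_t=\sum_v\bar B(k_v(t))\,\ell_v(t).$$
By (4), $E\|\ell_v(t)\|^2\lesssim1/(t+1)$.

**Lemma 5.** *We have $E\big\|\sum_{t<T}W_{t,T}Z_t\big\|^2\lesssim m^2J^4/T^2$.*

*Proof.* Note that $Z_0=0$, and fix $t\ge1$.

We first write $\ell_v(t)$ as a linear function of $\Psi_v(t)$. Each run is a disjoint union of at most $2J$ dyadic blocks. Thus $\bar\xi(k)=H\chi(k)$ for a matrix $H$ with at most $4mJ$ nonzero columns, each of norm at most $\Delta$. Summation by parts gives
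$$\ell_v(t)=\sum_{i<t}(W_{i,t}-W_{i-1,t})\,H\sum_{l=i}^{t-1}\chi(k_v(l))=M_t\Psi_v(t).$$
The matrix $M_t$ is deterministic and is the same for all agents. By Lemma 1,
$$\|M_t\|_F^2\le\sum_{i<t}\|W_{i,t}-W_{i-1,t}\|^2\|H\|_F^2\lesssim\frac{mJ}{t^3}.\tag{7}$$

Next we bound $\rho_t=\max_{v,w}\|\Psi_v(t)-\Psi_w(t)\|$. By Lemma 2, $\Psi_v(t)$ is a sum of $t$ independent vectors, one for each $k_v(l)$, each of norm at most $\sqrt{tJ}$. Hence $g_v=\|\Psi_v(t)-E\Psi_v(t)\|$ has mean at most $t\sqrt J$. McDiarmid's inequality gives
$$P\big(g_v>t\sqrt J\,(1+y)\big)\le e^{-y^2/2}\qquad(y>0).$$
The mean $E\Psi_v(t)$ does not depend on $v$, so $\rho_t\le2\max_vg_v$. A union bound over the agents and integration of the tail give
$$E\rho_t^2\lesssim t^2J(1+\log N)\lesssim t^2J^2.\tag{8}$$

Now condition on all strata before time $t$. This fixes $\ell_v(t)$ and $\rho_t$, while each $k_v(t)$ is uniform. So $Z_t$ has conditional mean zero, and it is the sum of the increments produced by the calls of Split at time $t$.

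The sets of strata on which Split is called form a deterministic tree of depth at most $2J$. For such a set $I$ with $|I|>1$, let $D_I$ be the difference between the averages of $\bar B$ over its two parts. Then $\|D_I\|\le8$. Moreover, $D_I=0$ unless $I$ meets two different runs, which happens for at most $2m$ sets at each depth. Thus at most $4mJ$ sets have $D_I\ne0$.

In the notation of (5), the call on $I$ has $d_v=D_IM_t\Psi_v(t)$. Its total increment is
$$\frac12D_IM_t\sum_iz_i\big(\Psi_{v_i}(t)-\Psi_{w_i}(t)\big)\qquad\text{or}\qquad D_IM_t\Big(\Psi_{v^*}(t)-\frac1n\sum_{v\in\mathcal G}\Psi_v(t)\Big),$$
according as the call is even or odd. In both cases the conditional second moment is at most $\|D_IM_t\|_F^2\,\rho_t^2$. For an even call this follows from the last inequality of Fact 1. For an odd call, the vector in parentheses has norm at most $\rho_t$.

Summing over the calls and using (7) and (8),
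$$E\|Z_t\|^2\lesssim mJ\cdot\frac{mJ}{t^3}\cdot t^2J^2=\frac{m^2J^4}t .$$
The $Z_t$ are martingale differences, so the lemma follows from (4). ∎

What remains of each agent's error is small enough to be handled by part (a). Define
$$Y_v(t)=B(U_v(t))\,e_v(t)-\bar B(k_v(t))\,\ell_v(t),\qquad R_v=\sum_{t<T}W_{t,T}Y_v(t).$$

**Lemma 6.** *We have $E\big\|\sum_vR_v\big\|^2\lesssim m/T^2+N/T^3$.*

*Proof.* We work within row $v$, which is i.i.d. The differences $\xi(U_v(t))-\bar\xi(k_v(t))$ and $B(U_v(t))-\bar B(k_v(t))$ are bounded and have mean zero. They vanish unless the sample falls in a stratum containing a jump of $G$, which has probability at most $m/N$.

Subtract $\ell_v(t)$ from (2). Applying Lemma 1 and (3) to the three resulting terms gives
$$E\|e_v(t)-\ell_v(t)\|^2\lesssim\frac1{(t+1)^4}+\frac m{N(t+1)}+\frac1{(t+1)^2}.$$
Now write
$$Y_v(t)=B(U_v(t))\big(e_v(t)-\ell_v(t)\big)+\big(B(U_v(t))-\bar B(k_v(t))\big)\ell_v(t).$$
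Since $U_v(t)$ is independent of $(e_v(t),\ell_v(t))$, the $Y_v(t)$ are martingale differences with respect to the history of row $v$, and
$$E\|Y_v(t)\|^2\lesssim\frac m{N(t+1)}+\frac1{(t+1)^2}.$$
By (4), $E\|R_v\|^2\lesssim m/(NT^2)+1/T^3$. Each $R_v$ has mean zero and is a function of row $v$ alone, so part (a) gives the lemma. ∎

**Proof of part (b) for $N\ge3$:** Summing (2) over the agents, we have
$$N(\bar\theta(T)-\theta^*)=\Gamma(0,T)\sum_ve_v(0)+\Lambda-\sum_{t<T}W_{t,T}Z_t-\sum_vR_v .$$
Lemmas 1, 4, 5 and 6 give
$$N^2E\|\bar\theta(T)-\theta^*\|^2\lesssim\frac{N^2}{T^4}+\frac{mL^2}{T^2}+\frac{m^2J^4}{T^2}+\frac m{T^2}+\frac N{T^3}.\tag{9}$$
Since $J\lesssim L$ and $N/T^3\le1/T^2+N^2/T^4$, dividing by $N^2$ gives the claim. ∎

**Proof of part (c):** The vector $\sum_{t<T}W_{t,T}\bar B(k_v(t))\ell_v(t)$ is a function of row $v$. It has mean zero and, by (4), second moment $\lesssim1/T^2$. Part (a) then gives $E\|\sum_tW_{t,T}Z_t\|^2\lesssim N/T^2$. Use this bound in (9) in place of Lemma 5. ∎

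### B.4 Two Agents

The proof of Lemma 3 needs three agents. For $N=2$ we use the following result instead.

**Fact 2** (Komlós et al., 1975, Theorem 4). One can define, on a common probability space, an i.i.d. uniform sequence $U(0),U(1),\dots$ and an i.i.d. sequence of Brownian bridges $\beta=(\beta_0,\beta_1,\dots)$ such that, for all $T\ge2$ and $y>0$,
$$P\left(\max_{t\le T}\sup_{x\in[0,1]}\Big|\sum_{i<t}\big(\mathbf 1\{U(i)\le x\}-x-\beta_i(x)\big)\Big|>(c_1\log T+y)\log T\right)\le c_2e^{-c_3y}.$$
Here $c_1,c_2,c_3$ are positive absolute constants.

**Proof of parts (a) and (b) for $N=2$:** Let $\nu(\cdot\mid\beta)$ be the conditional law of the uniform sequence given the bridges in Fact 2. Draw $\beta$, and then draw the first row from $\nu(\cdot\mid\beta)$ and the second from $\nu(\cdot\mid-\beta)$. Since $-\beta$ has the same law as $\beta$, this is a coupling. Part (a) holds with constant $2$ for any coupling of two rows.

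When the two rows are added, the bridges cancel. Integrating the tail bound in Fact 2 therefore shows that
$$S=\max_{t\le T}\sup_x\Big|\sum_{i<t}\sum_{v=1}^2\big(\mathbf 1\{U_v(i)\le x\}-x\big)\Big|$$
satisfies $ES^2\lesssim L^4$.

The function $\xi$ has mean zero and at most $m-1$ jumps. So, almost everywhere, it is a sum of at most $m-1$ functions of the form $b\,(\mathbf 1\{u\le x\}-x)$ with $\|b\|\le2\Delta$. Consequently, the sum of $\xi(U_1(t))+\xi(U_2(t))$ over any interval of times before $T$ has norm at most $4m\Delta S$. Summation by parts and Lemma 1 give
$$\|\Lambda\|=\Big\|\sum_{i<T}(W_{i,T}-W_{i-1,T})\sum_{t=i}^{T-1}\sum_{v=1}^2\xi(U_v(t))\Big\|\lesssim\frac{mS}T .$$
Thus $E\|\Lambda\|^2\lesssim m^2L^4/T^2$.

For each agent, the first term of (2) at time $T$ has squared norm $\lesssim T^{-4}$. The last term has second moment $\lesssim T^{-2}$, by (3) and (4). Adding these bounds proves part (b). ∎

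## C Proof of Theorem 2

In a coin problem, $A(u)=1-\gamma$ for all $u$, so $B=0$. Let $n_t$ be the number of agents that receive reward $1$ at time $t$. Then (2) becomes
$$\bar\theta(T)-\theta^*=-\Gamma(0,T)\,\theta^*+\frac1N\sum_{t<T}W_{t,T}(n_t-Nx),\tag{10}$$
where
$$\Gamma(0,T)=\prod_{t<T}\Big(1-\frac2{t+\tau}\Big)=\frac{(\tau-1)(\tau-2)}{(T+\tau-1)(T+\tau-2)}\ge\frac1{(T+1)^2}.$$

**Proof of part (a):** Under every coupling, $En_t=Nx$. Since $\theta^*\ge1/4$, the squared bias in (10) is at least $1/(16(T+1)^4)$ on every coin problem.

For the other term, let $q=\min\{\lfloor m/2\rfloor,NT\}$ and cut $[0,1)$ into $q$ equal segments. Draw $x_1,\dots,x_q$ independently and uniformly from $[1/4,3/4]$, independently of the array. Let the sampler choose the first action on the initial fraction $x_i$ of segment $i$, and the second action elsewhere. It has at most $m$ pieces, and it samples the coin problem with $x=\frac1q\sum_ix_i$.

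Condition on the array, and suppose that $h_i$ of its $NT$ entries lie in segment $i$. These entries cut the range of $x_i$ into at most $h_i+1$ intervals. The observations reveal only which of these intervals contains $x_i$. If the intervals have lengths $y_l$, which sum to $1/2$, the expected posterior variance of $x_i$ is
$$\sum_l2y_l\cdot\frac{y_l^2}{12}\ge\frac1{48(h_i+1)^2}.$$
The $x_i$ remain independent under the posterior. Since $\sum_ih_i=NT$, convexity shows that every estimator of $x$ has conditional Bayes risk at least
$$\frac1{q^2}\sum_{i=1}^q\frac1{48(h_i+1)^2}\ge\frac q{48(NT+q)^2}\ge\frac q{192N^2T^2}.$$
The same bound holds for $\theta^*=x/(1-\gamma)$. Averaging over the array, some fixed choice of $x_1,\dots,x_q$ has at least this risk. As $q\ge\min\{m,NT\}/3$, this proves the claim for arbitrary estimators.

For $\bar\theta(T)$, the bias bound holds on the same problem. The error is therefore at least half the sum of the two bounds. ∎

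**Proof of part (b):** Take $x=1/2$ if $N$ is odd, and $x=1/2+1/(2N)$ if $N$ is even. Let the sampler choose the first action on $[0,x)$. Then $Nx$ is at distance $1/2$ from the nearest integer, so $|n_t-Nx|\ge1/2$.

Under a stepwise coupling, the variables $n_t-Nx$ are martingale differences. By (10) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}(\bar\theta(T))\ge\frac1{4N^2}\sum_{t<T}W_{t,T}^2\ge\frac1{4N^2T}\Big(\sum_{t<T}W_{t,T}\Big)^2.$$
The identity $(1-\gamma)W_{t,T}=\Gamma(t+1,T)-\Gamma(t,T)$ makes the last sum telescope:
$$\sum_{t<T}W_{t,T}=\frac{1-\Gamma(0,T)}{1-\gamma}\ge\frac2{\tau(1-\gamma)}=\frac{1-\gamma}8 .$$
Hence $E|\bar\theta(T)-\theta^*|^2\ge(1-\gamma)^2/(256N^2T)$. ∎
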